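# The Approximation Threshold of Logit-Based Product Design Is One Half for Every Fixed Number of Customer Types Above One

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the logit-based share-of-choice product design (SOCPD) problem, a firm sets $n$ attributes to maximize the market share obtained from $K$ types of logit customers. Akchen and Mišić proved that exact optimization is NP-Hard for $K=2$, and asked whether constant $K$ permits a fully polynomial time approximation scheme. We determine the approximability of the problem for every fixed $K\ge2$: the threshold is $1/2$, whatever the value of $K$. Our main result is a deterministic algorithm with approximation factor $1/2-\epsilon$ and running time $L^{O(K/\epsilon^6)}$, where $L$ is the input length. It allows partworths of any sign and magnitude, and attributes with any number of levels. Every constant factor above $1/2$ is NP-Hard to attain. For multi-level attributes, the Exponential Time Hypothesis implies that the dependence of the exponent on $K$ is optimal up to polylogarithmic factors. The algorithm also finds, for any fixed number of linear inequalities with a common binary solution, a binary vector that satisfies at least half of them exactly.

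## 1. Introduction

Suppose that a firm will launch one product in a market made up of a few segments. Each segment assigns a utility to the product by adding up the partworths of its attribute levels, and buys with a probability given by the logistic function of that utility. A level that attracts one segment may repel another. How much of the best possible market share can the firm secure in polynomial time?

Akchen and Mišić (2021) showed that this problem is NP-Hard with two segments. They also showed that it is NP-Hard to approximate within a factor of order $1/n^{1-\epsilon}$ when the number of segments $K$ is unrestricted. For fixed $K$ they gave an approximation scheme whose running time is polynomial in the numerical range of the partworths, and hence exponential in their encoding length. They left open whether this dependence can be removed.

Without a bound on the partworths, the best earlier guarantee that we know of for fixed $K$ is $1/K$, obtained by trying each segment's favorite product. The obstacle to doing better is cancellation. A utility can be a small difference of very large partworths, so a tiny relative rounding error can lose a segment almost entirely.

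Our contributions are the following.

1. We give a polynomial time algorithm with approximation factor arbitrarily close to $1/2$ for every fixed $K$. It builds a list of products such that any product, and in particular the optimal one, is matched or beaten in utility by some member of the list for half of the customers. No utility is lost on those customers, so the guarantee also holds for probit and first-choice models.
2. We show that the factor cannot be improved for any $K\ge2$ unless P = NP. This turns the two-type hardness theorem of Akchen and Mišić into an exact threshold, and answers their question in the negative.
3. We show that the exponent of the running time must grow almost linearly with $K$, under the Exponential Time Hypothesis (ETH). For unrestricted $K$, we also strengthen the known inapproximability from $1/n^{1-\epsilon}$ to $1/n^{\nu}$ for every constant $\nu$.

Section 2 discusses earlier work. Section 3 defines the problem and states the complexity results. Section 4 describes the algorithm, and Section 5 concludes. The proofs appear in the electronic companion that follows the references.

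## 2. Literature Review

The relevant work falls into four groups.

*Single product design:* Kohli and Krishnamurti (1989) established NP-Hardness for first-choice customers. The closest work to ours is Akchen and Mišić (2021), whose Theorems 1 and 2 are the two hardness results described above. Our Theorem 2 is a rescaling of their reduction from the partition problem, and the last step of our algorithm is a dynamic program like theirs. The main new element is a way to choose the rounding scales, and the attributes to be rounded, so that half of the customers are unharmed by the rounding.

*Assortment optimization:* Under a mixture of logit models, assortment optimization is NP-Hard with two types (Rusmevichientong et al. 2014). It nevertheless has a fully polynomial time approximation scheme (FPTAS) for any fixed number of types (Désir et al. 2022). There the objective depends on sums of nonnegative terms and tolerates small relative errors in them. Our results show that product design behaves differently.

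*Multiobjective optimization and feasible subsystems:* Approximate Pareto sets (Papadimitriou and Yannakakis 2000) allow a small relative loss in every objective. Bazgan et al. (2023) proved that, with $K$ objectives, there exist such sets of polynomial size that match each solution exactly in $\lceil K/2\rceil$ objectives. They also showed that $\lceil K/2\rceil$ cannot be increased. This is the nearest antecedent of our lists. Their theorem concerns existence, and they show that the usual gap oracle does not suffice to compute such sets in general. We compute our lists in polynomial time for additive objectives, but we promise nothing about the other half of the objectives. For an unrestricted number of inequalities, the hardness of satisfying as many as possible was studied by Amaldi and Kann (1995).

*Techniques:* Guessing a few large items and rounding the others goes back to Sahni (1975) and Ibarra and Kim (1975). Our analysis produces both a balanced distribution and a simple predictor, in the spirit of the hard-core lemma of Impagliazzo (1995) and of boosting. It uses a variational inequality (Hartman and Stampacchia 1966), a Lindeberg-type interpolation, and the anti-concentration inequality of Esseen (1968). Our running time lower bound starts from a theorem of Bafna et al. (2025). Theorem 4 is an application of standard gap amplification by expander walks (Alon et al. 1995).

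## 3. Model

Section 3.1 sets up the notation, and Section 3.2 states the main results.

### 3.1. Problem definition

Write $[n]=\{1,\dots,n\}$. Attribute $i\in[n]$ has a finite nonempty set of levels $C_i$, and the set of products is $\mathcal A=C_1\times\dots\times C_n$. Customer type $k\in[K]$ has probability $\lambda_k$ and utility
$$u_k(\mathbf a)=\beta_{k,0}+\sum_{i=1}^n\beta_{k,i}(a_i).$$
With $\sigma(u)=e^u/(1+e^u)$, the logit-based SOCPD problem is
$$F^*=\max_{\mathbf a\in\mathcal A}F(\mathbf a),\qquad F(\mathbf a)=\sum_{k=1}^K\lambda_k\,\sigma(u_k(\mathbf a)).\tag{1}$$
The *binary case* has $\mathcal A=\{0,1\}^n$ and $\beta_{k,i}(a_i)=\beta_{k,i}a_i$. This is the setting of the hardness theorems and the approximation scheme of Akchen and Mišić.

All data are rational and written in binary. We let $N=\sum_i|C_i|$, and we let $L\ge\max\{K,N,2\}$ be the input length. An algorithm has approximation factor $\gamma$ if it always returns a product $\mathbf a$ with $F(\mathbf a)\ge\gamma F^*$.

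### 3.2. Complexity

Our main result is that the attainable factor does not deteriorate as the fixed number of types grows.

**Theorem 1.**

*(a) For every $\epsilon\in(0,1/2)$, problem (1) has a deterministic algorithm with approximation factor $1/2-\epsilon$ and running time $L^{O(K/\epsilon^6)}$. The constant in the exponent is absolute.*

*(b) For every fixed $K$, and for an integer $p\ge2$ given with the input, the factor $1/2-2^{-p}$ can be attained deterministically in time polynomial in $L$ and $p$.*

The algorithm is given in Section 4. In part (b) it produces a list containing a product with share at least $F^*/2$. The term $2^{-p}$ comes only from comparing the shares of the listed products numerically.

The next result shows that $1/2$ is the right constant.

**Theorem 2.** *For every fixed $K\ge2$, the binary case of problem (1) is NP-Hard to approximate within a factor of $1/2+e^{-n}$.*

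Thus, unless P = NP, no constant factor above $1/2$ is attainable, and there is no approximation scheme. The hard instances have exponentially large partworths, as they must in view of the scheme of Akchen and Mišić.

We next consider whether $K$ has to appear in the exponent.

**Theorem 3.** *Assume ETH. For every $\gamma\in(0,1]$ there is a constant $C'$ such that no algorithm for problem (1) has approximation factor $\gamma$ and running time $f(K)\,L^{K/\log^{C'}K}$, for any computable function $f$.*

For fixed $\epsilon$, the exponent in Theorem 1(a) is therefore optimal up to polylogarithmic factors, even if one would accept a much smaller constant than $1/2$. The reduction uses attributes with many levels, and we do not claim this bound for the binary case.

Our last result concerns an unrestricted number of types.

**Theorem 4.** *For every constant $\nu>0$, the binary case of problem (1), with $K$ part of the input, is NP-Hard to approximate within a factor of $1/n^{\nu}$.*

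The independent set reduction of Akchen and Mišić has $K=n$, so it cannot go below the factor $1/n$. Theorem 4 uses polynomially more types than attributes.

## 4. Approximation Algorithm

Section 4.1 states the guarantee in a form that does not involve the logistic function. Section 4.2 gives the algorithm, Section 4.3 explains why it works, and Section 4.4 records further consequences.

### 4.1. Covering lists

Call a list $\mathcal L\subseteq\mathcal A$ *$\rho$-covering* if, for every product $\mathbf a^*$ and every probability vector $\mathbf w$ on $[K]$, some $\mathbf a\in\mathcal L$ satisfies
$$\sum_{k:\ u_k(\mathbf a)\ge u_k(\mathbf a^*)}w_k\ \ge\ \rho .$$

**Theorem 5.** *For every $\epsilon\in(0,1/2)$, a $(1/2-\epsilon)$-covering list can be computed deterministically in time $L^{O(K/\epsilon^6)}$. For every fixed $K$, a $1/2$-covering list can be computed in polynomial time.*

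Theorem 1 follows by taking $w_k$ to be the fraction of the optimal product's sales that comes from type $k$.

### 4.2. Construction of the list

Multiplying all utilities by a positive number does not affect the covering property. In constructing the list we therefore clear denominators and assume that all partworths are integers. Write $\boldsymbol\beta_i(c)=(\beta_{1,i}(c),\dots,\beta_{K,i}(c))$. Let $\mathcal T_k$ be the set of positive numbers of the form $|\beta_{k,i}(c)-\beta_{k,i}(c')|$, and let $D$ be the largest element of $\{1\}\cup\bigcup_k\mathcal T_k$. Then $|\mathcal T_k|\le N^2$ and $\log D=O(L)$.

Fix a smooth, odd, nondecreasing function $H:\mathbb R\to[-1,1]$ with $H(z)=1$ for $z\ge1$. Fix an integer $h\ge1$ that bounds $|H'|$, $|H''|$ and $|H'''|$. Let $C_0\ge1$ be the absolute constant in Esseen's inequality, which is stated as (EC.1) below. After decreasing $\epsilon$ by at most a constant factor, we may assume that $1/\epsilon$ is an integer and at least $4$. Set
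$$r=\lceil(8C_0/\epsilon)^2\rceil,\qquad \eta=\frac{\epsilon}{4hr},\qquad W=\frac{Kr}{\epsilon},\qquad B=\frac{12W}{\eta}+4W .\tag{2}$$
Thus $W=O(K/\epsilon^3)$ and $B=O(K/\epsilon^6)$. We also define
$$\psi(z)=\min\{1,z^2\},\qquad \operatorname{clip}(z)=\max\{-1,\min\{1,z\}\}.$$

A *scale vector* $\boldsymbol\mu$ has $K$ entries, each a power of two in $[1,2nD]$. A vector $\mathbf d\in\mathbb Z^K$ is *long* for $\boldsymbol\mu$ if $|d_k|>\mu_k$ for some $k$. A *score* for $\boldsymbol\mu$ is a function
$$\Gamma(\mathbf d)=\sum_{k=1}^K\alpha_k\operatorname{clip}\Big(\frac{d_k}{\mu_k}\Big)+\frac14\sum_{j=1}^{R}s_j\operatorname{sgn}(d_{k_j})\,\psi\Big(\frac{d_{k_j}}{\mu_{k_j}}\Big)\,\mathbb I\{|d_{k_j}|\ge t_j\}.\tag{3}$$
Here each $\alpha_k$ is a multiple of $1/(4K)$ in $[0,4hW]$, and $0\le R\le20hW$, $s_j\in\{-1,1\}$, $k_j\in[K]$ and $t_j\in\mathcal T_{k_j}$. Every score is odd: $\Gamma(-\mathbf d)=-\Gamma(\mathbf d)$.

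Given $\boldsymbol\mu$ and $\Gamma$, call a level $c\in C_i$ *stable* if $\Gamma(\mathbf d)<0$ for every long vector $\mathbf d=\boldsymbol\beta_i(c')-\boldsymbol\beta_i(c)$ with $c'\in C_i$.

> **Algorithm 1.** Start with $\mathcal L=\emptyset$. Enumerate every scale vector $\boldsymbol\mu$, every score $\Gamma$ for it, every set $J$ of at most $B$ attributes, and every assignment of levels to $J$. For each such choice:
>
> 1. For each $i\notin J$, let $b_i$ be the first stable level of attribute $i$, or its first level if none is stable.
> 2. For each $i\notin J$, allow only the levels $c$ with $|\beta_{k,i}(c)-\beta_{k,i}(b_i)|\le2\mu_k$ for all $k$.
> 3. By dynamic programming over the attributes outside $J$, find all values that allowed levels can give to the vector
> $$\Big(\sum_{i\notin J}\big\lfloor 2n\,\beta_{k,i}(a_i)/\mu_k\big\rfloor\Big)_{k\in[K]}.$$
> 4. For each value, add to $\mathcal L$ one product that attains it using allowed levels outside $J$ and the assigned levels on $J$.

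### 4.3. Analysis

Step 3 can lose up to $\mu_k/2$ in the utility of type $k$. To absorb this loss, we aim at a perturbation of the target $\mathbf a^*$ that gains about this much for half of the types. Such a gain calls for small scales. On the other hand, small scales make many changes of level long, and the algorithm must then predict which side of each long change $\mathbf a^*$ is on. The following lemma provides scales at which both needs are met.

**Lemma 1.** *Let $\mathbf a^*\in\mathcal A$ and let $\mathbf w$ be a probability vector. There exist $\mathbf m\in[1,nD]^K$, functions $\varphi_1,\dots,\varphi_K:\mathbb R\to\mathbb R$, a set $J_0$ of at most $12W/\eta$ attributes, and a product $\bar{\mathbf a}$ with the following properties.*

*(i) Each $\varphi_k$ is smooth, odd and nondecreasing. Moreover $|\varphi_k|\le2$, and its first three derivatives are at most $2h$ in absolute value.*

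*(ii) If $i\notin J_0$, $c\in C_i\setminus\{a_i^*\}$ and $\mathbf d=\boldsymbol\beta_i(c)-\boldsymbol\beta_i(a_i^*)$, then*
$$W\sum_kw_k\varphi_k(d_k/m_k)\le\frac14-\sum_k\psi(d_k/m_k).$$

*(iii) At most $4W$ attributes $i$ have $|\beta_{k,i}(\bar a_i)-\beta_{k,i}(a_i^*)|>m_k$ for some $k$.*

*(iv) The types with $u_k(\bar{\mathbf a})-u_k(\mathbf a^*)\ge\lceil m_k\rceil-1$ have total $\mathbf w$-weight at least $1/2-\epsilon$.*

The proof chooses the scales and a random perturbation of $\mathbf a^*$ together, as a fixed point. Reversing the sign of the perturbation exchanges gains and losses, and this symmetry is the source of the constant $1/2$. The fixed point is used only in the analysis and is never computed.

By property (ii), a single odd function is negative on all long changes away from $\mathbf a^*$ outside $J_0$. The next lemma replaces that function by one that the algorithm enumerates.

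**Lemma 2.** *In the setting of Lemma 1, let $\mu_k$ be the power of two with $m_k\le\mu_k<2m_k$. There is a score for $\boldsymbol\mu$ under which $a_i^*$ is stable for every $i\notin J_0$.*

Since scores are odd, two stable levels cannot differ by a long vector. Step 1 therefore locates $\mathbf a^*$ outside $J_0$ to the accuracy that Step 3 needs.

### 4.4. Extensions

The list does not depend on how utilities are converted into purchases. It also has a consequence for integer programming.

**Corollary 1.** *Fix $K$.*

*(a) One can compute in polynomial time a single list that contains a $1/2$-approximate maximizer of $\sum_kf_k(u_k(\mathbf a))$ for every choice of nonnegative nondecreasing functions $f_1,\dots,f_K$.*

*(b) Given $K$ rational linear inequalities with a common solution in $\{0,1\}^n$, one can find in polynomial time a point of $\{0,1\}^n$ satisfying at least $\lceil K/2\rceil$ of them. For $K\ge2$, finding a point that satisfies $\lceil K/2\rceil+1$ of them is NP-Hard.*

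Part (a) covers the probit and first-choice models.

Our results assume that attributes can be set independently. Some such assumption is necessary, as the next proposition shows.

**Proposition 1.** *If one linear budget constraint is added to the binary case of problem (1), then every constant approximation factor is NP-Hard to attain, even for $K=1$.*

## 5. Conclusions

For every fixed number $K\ge2$ of customer types, the approximation threshold of logit-based product design is $1/2$. The algorithm enumerates far too much for practical use, and we report no computational experiments. Its role is to establish what is possible in polynomial time.

Two questions remain. First, can the binary case be approximated within a constant factor in time $f(K)L^{O(1)}$? Second, does the threshold remain $1/2$ under a cardinality or matroid constraint? Proposition 1 does not decide this, because its constraint has large coefficients.

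---

# Electronic Companion

## EC.1. Omitted proofs

The proofs follow the order of the statements. Theorem 1 rests on Theorem 5, which in turn rests on Lemmas 1 and 2.

### EC.1.1. Proof of Theorem 1

Let $\mathbf a^*$ be optimal, and put $w_k=\lambda_k\sigma(u_k(\mathbf a^*))/F^*$. Since $\sigma$ is positive and increasing, a $\rho$-covering list contains a product $\mathbf a$ with
$$F(\mathbf a)\ \ge\sum_{k:\ u_k(\mathbf a)\ge u_k(\mathbf a^*)}\lambda_k\sigma(u_k(\mathbf a^*))\ \ge\ \rho F^*.$$

It remains to select a product from the list. Shares can be extremely small, so we compare their logarithms. For $\lambda_k>0$,
$$\log(\lambda_k\sigma(u))=\log\lambda_k+\min\{u,0\}-\log(1+e^{-|u|}).$$
These numbers can be computed to additive error $\zeta$ in time polynomial in $L$ and $\log(1/\zeta)$. The same holds for $\log F(\mathbf a)$, because after the largest term is factored out, the remaining sum lies in $[1,K]$. The product with the largest estimate has share at least $e^{-2\zeta}\rho F^*\ge(1-2\zeta)\rho F^*$.

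For (a), apply Theorem 5 with $\rho=1/2-\epsilon/2$ and take $\zeta=\epsilon/2$. For (b), take $\rho=1/2$ and $\zeta=2^{-p}$. $\square$

### EC.1.2. Proof of Theorem 2

Given positive integers $z_1,\dots,z_n$, let $s(\mathbf a)=\sum_iz_i(2a_i-1)$. Deciding whether $s$ vanishes somewhere on $\{0,1\}^n$ is the partition problem, which is NP-Complete. Create two equally likely types with
$$u_1(\mathbf a)=n(1+2s(\mathbf a)),\qquad u_2(\mathbf a)=n(1-2s(\mathbf a)).$$
For $K>2$, split the first type into $K-1$ identical types.

If $s(\mathbf a)=0$, then $F(\mathbf a)=\sigma(n)$. Otherwise one of the two utilities is at most $-n$, and
$$F(\mathbf a)<\frac{1+\sigma(-n)}2=\Big(\frac12+e^{-n}\Big)\sigma(n).$$
An algorithm with factor $1/2+e^{-n}$ must therefore return a partition whenever one exists. $\square$

### EC.1.3. Proof of Theorem 3

A 2-CSP consists of variables that take labels in $[q]$, and constraints that each involve two variables. Its value is the largest fraction of constraints that one labeling satisfies. We use the following theorem of Bafna et al. (2025).

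> Assume ETH. For every $\delta>0$ there is a constant $C>0$ such that no algorithm with running time $g(p)\,q^{p/\log^Cp}$, for computable $g$, distinguishes value $1$ from value at most $\delta$ for 2-CSPs with $p$ variables and $O(p)$ constraints.

As usual, the exponent is understood asymptotically in $p$. Take $\delta=\gamma/10$ and $C'=2C+2$, and suppose that an algorithm as described in Theorem 3 exists. Consider a 2-CSP with $M=O(p)$ constraints.

**Step 1: Reducing degrees.** Let $\Delta=\lceil\log^{C+1}p\rceil$. At most $2M/\Delta$ variables occur in more than $\Delta$ constraints. Enumerate all labelings of these variables. For each labeling, replace each of these variables by separate copies, one for each of its constraints, whose only permitted label is the enumerated one.

Every resulting instance has $M$ constraints and maximum degree at most $\Delta$. If the original instance is satisfiable, so is one of the new instances. If its value is at most $\delta$, the same is true of all of them.

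**Step 2: The design instance.** Take one of the new instances and delete its isolated variables. Create an attribute for each variable $v$. Its levels are the permitted labelings of $v$ and its neighbors that satisfy all constraints containing $v$. There are at most $q^{\Delta+1}$ levels. If there are none, the instance is unsatisfiable and we discard it.

For a product $\mathbf a$, write $a_v(y)$ for the label that the level $a_v$ gives to the variable $y$. Create one type for each constraint and each ordering $(v,y)$ of its two variables. This gives $K=2M$ types, which we make equally likely. Let $Q=K+1$ and $T=\lceil\ln(1/\delta)\rceil$, and set
$$u_{(v,y)}(\mathbf a)=T\sum_{v'\text{ adjacent to }y}\big(Q^{a_v(y)}-Q^{a_{v'}(y)}\big).$$
This utility is additive over attributes, as required.

**Step 3: The gap.** A satisfying labeling gives a product with all utilities zero, so in that case $F^*\ge1/2$.

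Now suppose that the value is at most $\delta$, and fix any product $\mathbf a$. Define two labelings by
$$A(v)=a_v(v),\qquad A'(y)=\max_{v'\text{ adjacent to }y}a_{v'}(y).$$
Call a type $(v,y)$ *good* if $a_v(y)=A'(y)$. A type that is not good has utility at most $T(KQ^{a_v(y)}-Q^{a_v(y)+1})\le-T$. For a good type, the labels $A(v)$ and $A'(y)$ satisfy its constraint.

Label each variable by $A$ or by $A'$, independently and with equal probability. A constraint with $j\in\{0,1,2\}$ good orderings is then satisfied with probability at least $j/4$. Hence at most $4\delta M=2\delta K$ types are good, and
$$F(\mathbf a)\le2\delta+e^{-T}\le3\gamma/10 .$$
In the satisfiable case, the assumed algorithm returns a share of at least $\gamma/2$. It therefore distinguishes the two cases.

**Step 4: Running time.** There are at most $q^{2M/\Delta}$ design instances. Each has $K=O(p)$ types and length $p^{O(1)}q^{O(\Delta)}$, and can be constructed in time polynomial in that bound. The total time is
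$$g(p)\,q^{O(p/\Delta+\Delta p/\log^{C'}p+\Delta)}=g(p)\,q^{O(p/\log^{C+1}p)}$$
for a computable $g$. This contradicts the cited theorem. $\square$

### EC.1.4. Proof of Theorem 4

We use two standard facts (Arora and Barak 2009, Chapters 11 and 21).

- By the PCP theorem, there is a $\delta>0$ for which it is NP-Hard to distinguish satisfiable 3CNF formulas from those in which every assignment satisfies at most a $1-\delta$ fraction of the clauses.
- There are constants $\Delta$ and $\omega<1$ such that, on any given number of vertices, one can construct in polynomial time a $\Delta$-regular multigraph with the following property. Any set containing at most a $1-\delta$ fraction of the vertices contains at most an $\omega^\ell$ fraction of the walks with $\ell$ steps.

Given a formula with $n\ge2$ variables, build this graph on its clauses. Choose $\ell=O(\log n)$ with $\omega^\ell\le n^{-\nu}/4$, and let $P$ be the number of walks with $\ell$ steps.

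Create one type for each pair consisting of a walk and an assignment to the variables of its clauses that satisfies all of those clauses. The number of types is $K\le P\,8^{\ell+1}$, which is polynomial in the size of the formula. If $K=0$, the formula is unsatisfiable. Otherwise make the types equally likely, and let $T=\lceil\ln(8Kn^\nu)\rceil$. The attributes are the $n$ variables. The utility of a type is $-T$ times the number of variables on which $\mathbf a$ disagrees with the type's partial assignment. This is an affine function of $\mathbf a$.

Let $G(\mathbf a)$ be the number of walks whose clauses are all satisfied by $\mathbf a$. Exactly $G(\mathbf a)$ types have utility zero, and the others have utility at most $-T$. Therefore
$$G(\mathbf a)\le2KF(\mathbf a)\le G(\mathbf a)+n^{-\nu}/4 .$$
If the formula is satisfiable, then $2KF^*\ge P$, and an $n^{-\nu}$-approximate product has $G(\mathbf a)\ge\frac34n^{-\nu}P$. In the other case, every product has $G(\mathbf a)\le\frac14n^{-\nu}P$. Computing $G(\mathbf a)$ distinguishes the two cases. $\square$

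### EC.1.5. Proof of Theorem 5

**Covering property.** Fix $\mathbf a^*$ and $\mathbf w$. Take $\mathbf m$, $J_0$ and $\bar{\mathbf a}$ from Lemma 1, and take $\boldsymbol\mu$ and $\Gamma$ from Lemma 2. Let $J$ be the union of $J_0$ and the attributes counted in Lemma 1(iii). Then $|J|\le B$. Consider the iteration of Algorithm 1 that uses $\boldsymbol\mu$, $\Gamma$, $J$ and the levels of $\bar{\mathbf a}$ on $J$.

Let $i\notin J$. The level $a_i^*$ is stable, so the level $b_i$ chosen in Step 1 is stable too. If $\mathbf d=\boldsymbol\beta_i(b_i)-\boldsymbol\beta_i(a_i^*)$ were long, we would have both $\Gamma(\mathbf d)<0$ and $\Gamma(-\mathbf d)<0$. This is impossible because $\Gamma$ is odd. Hence, for every $k$,
$$|\beta_{k,i}(\bar a_i)-\beta_{k,i}(b_i)|\le|\beta_{k,i}(\bar a_i)-\beta_{k,i}(a_i^*)|+|d_k|\le m_k+\mu_k\le2\mu_k .$$
So $\bar a_i$ is allowed in Step 2.

It follows that $\mathcal L$ contains a product $\mathbf a$ that agrees with $\bar{\mathbf a}$ on $J$ and has the same vector in Step 3. For each of these two products, the total amount removed by the floors in coordinate $k$ lies in $[0,n)$. Thus
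$$|u_k(\mathbf a)-u_k(\bar{\mathbf a})|<n\cdot\frac{\mu_k}{2n}<m_k .$$
The left side is an integer, so it is at most $\lceil m_k\rceil-1$. By Lemma 1(iv), the types with $u_k(\mathbf a)\ge u_k(\mathbf a^*)$ have weight at least $1/2-\epsilon$.

**Running time.** The algorithm enumerates:

- at most $(1+\log_2(2nD))^K$ scale vectors;
- at most $(16hKW+1)^K(2KN^2+1)^{20hW}$ scores for each scale vector;
- at most $(N+1)^B$ sets $J$ with assigned levels.

In any coordinate, the rounded values of two allowed levels of one attribute differ by at most $8n$. Each stage of the dynamic program therefore has at most $(8n^2+1)^K$ states, and we store one partial product for each state. By (2), all of these quantities are $L^{O(K/\epsilon^6)}$. All arithmetic is on rational numbers whose length is polynomial in $L$ and $\log(1/\epsilon)$.

**Removing $\epsilon$ for fixed $K$.** Take $\epsilon=1/(4(K+1)!)$ and fix $\mathbf a^*$. Consider the linear program that minimizes $\tau$ over $\tau\in\mathbb R$ and probability vectors $\mathbf w$, subject to
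$$\sum_{k:\ u_k(\mathbf a)\ge u_k(\mathbf a^*)}w_k\le\tau\qquad\text{for all }\mathbf a\in\mathcal L .$$
We have shown that its value $\tau^*$ is at least $1/2-\epsilon$. An optimal vertex solves a nonsingular system of $K+1$ equations whose data lie in $\{-1,0,1\}$. By Cramer's rule, $\tau^*$ is a fraction with denominator at most $(K+1)!$. If $\tau^*<1/2$, it follows that $\tau^*\le1/2-1/(2(K+1)!)<1/2-\epsilon$, a contradiction. Hence $\mathcal L$ is $1/2$-covering. $\square$

### EC.1.6. Proof of Lemma 1

We use the following inequality of Esseen (1968). There is an absolute constant $C_0$ such that, for independent real random variables $X_1,\dots,X_n$ with independent copies $X_1',\dots,X_n'$,
$$\sup_{y\in\mathbb R}\ \mathbb P\Big(y\le\sum_iX_i\le y+1\Big)\le C_0\Big(\sum_i\mathbb E\,\psi(X_i-X_i')\Big)^{-1/2}.\tag{EC.1}$$

A *move* is a pair $e=(i,c)$ with $c\in C_i\setminus\{a_i^*\}$. Its effect on the utilities is $\mathbf d_e=\boldsymbol\beta_i(c)-\boldsymbol\beta_i(a_i^*)$. Let $E_i$ be the set of moves of attribute $i$, and define
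$$\mathcal X=\Big\{\mathbf x=(x_e)\ge\mathbf 0:\ \sum_{e\in E_i}x_e\le\eta\ \text{ for all }i\Big\}.$$
Each $\mathbf x\in\mathcal X$ defines a random product $\tilde{\mathbf a}$. Independently for each attribute $i$, we apply the move $e\in E_i$ with probability $x_e$, and we keep $a_i^*$ with the remaining probability. For $(\mathbf x,\mathbf m)\in\mathcal X\times[1,nD]^K$, put
$$z_{e,k}=\frac{d_{e,k}}{m_k},\qquad V_k=\sum_ex_e\psi(z_{e,k}),\qquad S_k=\frac{u_k(\tilde{\mathbf a})-u_k(\mathbf a^*)}{m_k}.$$

**Step 1: The functions $\varphi_k$.** Fix $(\mathbf x,\mathbf m)$ and $k$. We omit the index $k$ in this step and the next. For $\theta\in[0,1]$, let $X_1^\theta,\dots,X_n^\theta$ be independent, where $X_i^\theta$ has the law
$$\sum_{e\in E_i}x_e\big(\theta\,\delta_{z_e}+(1-\theta)\,\delta_{-z_e}\big)+\Big(1-\sum_{e\in E_i}x_e\Big)\delta_0$$
and $\delta_z$ denotes the unit mass at $z$. Let $S^\theta=\sum_iX_i^\theta$. Then $S^1$ has the law of $S$, and $S^0$ has the law of $-S$. Define
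$$\varphi(z)=\int_0^1\mathbb E\big[H(S^\theta+z)-H(S^\theta-z)\big]\,d\theta .$$
This function is odd by its form. The other claims in (i) follow from the properties of $H$. The expectation is a finite sum of terms that are continuous in $(\theta,\mathbf x,\mathbf m,z)$, so $\varphi(z)$ is jointly continuous in $(\mathbf x,\mathbf m,z)$.

**Step 2: An interpolation estimate.** We claim that
$$\Big|\,2\,\mathbb EH(S)-\sum_ex_e\varphi(z_e)\Big|\le4h\eta V.\tag{EC.2}$$
Let $\Delta_e(s)=H(s+z_e)-H(s-z_e)$. Since $H$ is odd, $2\,\mathbb EH(S)=\mathbb EH(S^1)-\mathbb EH(S^0)$. Differentiating the product law with respect to $\theta$, one factor at a time, gives
$$2\,\mathbb EH(S)=\int_0^1\sum_i\sum_{e\in E_i}x_e\,\mathbb E\,\Delta_e(S^\theta-X_i^\theta)\,d\theta .$$
The sum $\sum_ex_e\varphi(z_e)$ is the same expression with $S^\theta$ in place of $S^\theta-X_i^\theta$.

Because $|H|$, $|H'|$ and $|H''|$ are at most $h$, both $|\Delta_e|$ and $|\Delta_e'|$ are at most $2h\min\{1,|z_e|\}=2h\sqrt{\psi(z_e)}$. Hence, for all real $s$ and $y$,
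$$|\Delta_e(s+y)-\Delta_e(s)|\le4h\sqrt{\psi(z_e)}\sqrt{\psi(y)} .$$
Also $\mathbb E\sqrt{\psi(X_i^\theta)}=\sum_{e\in E_i}x_e\sqrt{\psi(z_e)}$ for every $\theta$. The left side of (EC.2) is therefore at most
$$4h\sum_i\Big(\sum_{e\in E_i}x_e\sqrt{\psi(z_e)}\Big)^2\le4h\sum_i\eta\sum_{e\in E_i}x_e\psi(z_e)=4h\eta V,$$
where the inequality is Cauchy–Schwarz.

**Step 3: The fixed point.** For each move $e$, define the continuous function
$$G_e(\mathbf x,\mathbf m)=\sum_k\psi(z_{e,k})+W\sum_kw_k\varphi_k(z_{e,k}).$$
Let $\Psi=\big((G_e)_e,(V_k-r)_k\big)$. This is a continuous vector field on the compact convex set $\mathcal Z=\mathcal X\times[1,nD]^K$. By Brouwer's theorem, the map $\boldsymbol\xi\mapsto\operatorname{proj}_{\mathcal Z}(\boldsymbol\xi+\Psi(\boldsymbol\xi))$ has a fixed point $\boldsymbol\xi=(\mathbf x,\mathbf m)$. At this point, $\langle\Psi(\boldsymbol\xi),\boldsymbol\xi'-\boldsymbol\xi\rangle\le0$ for all $\boldsymbol\xi'\in\mathcal Z$. From now on, all quantities are evaluated at this point.

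First vary only $m_k$. If $V_k>r$, then $m_k=nD$. But then $|z_{e,k}|\le1/n$ for all $e$, so $V_k\le n\eta/n^2<r$, a contradiction. If $V_k<r$, then $m_k=1$. Thus
$$V_k\le r\ \text{ for all }k,\qquad V_k=r\ \text{ whenever }m_k>1.\tag{EC.3}$$

Next vary only $\mathbf x$. With the numbers $G_e$ held fixed, $\mathbf x$ maximizes $\sum_ex_e'G_e$ over $\mathbf x'\in\mathcal X$. Let $\pi_i$ be the largest element of $\{0\}\cup\{G_e:e\in E_i\}$. Then $\sum_ex_eG_e=\eta\sum_i\pi_i$.

Write $\bar H=\sum_kw_k\mathbb EH(S_k)$. By (EC.2), (EC.3) and (2),
$$0\le\eta\sum_i\pi_i=\sum_kV_k+W\sum_kw_k\sum_ex_e\varphi_k(z_{e,k})\le Kr+W(2\bar H+4h\eta r)=2W(\bar H+\epsilon).\tag{EC.4}$$
In particular, $\bar H\ge-\epsilon$.

Since $\bar H\le1$, inequality (EC.4) also gives $\sum_i\pi_i\le3W/\eta$. The set $J_0=\{i:\pi_i>1/4\}$ therefore has at most $12W/\eta$ elements. For $i\notin J_0$ and $e\in E_i$ we have $G_e\le1/4$, which is property (ii).

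**Step 4: The product $\bar{\mathbf a}$.** Say that type $k$ *succeeds* if $u_k(\tilde{\mathbf a})-u_k(\mathbf a^*)\ge\lceil m_k\rceil-1$. We claim that
$$\mathbb P(k\text{ succeeds})\ge\frac{1+\mathbb EH(S_k)}2-\frac\epsilon4 .\tag{EC.5}$$

Suppose first that $m_k=1$. Then $S_k$ is an integer, so $H(S_k)=\operatorname{sgn}(S_k)$. Success means $S_k\ge0$, and (EC.5) follows from $\mathbb I\{S_k\ge0\}\ge(1+\operatorname{sgn}(S_k))/2$.

Suppose next that $m_k>1$. Then $S_k\ge1$ implies success, and
$$\mathbb I\{S_k\ge1\}\ge\frac{1+H(S_k)}2-\mathbb I\{|S_k|<1\}.$$
Let $X_i$ be the contribution of attribute $i$ to $S_k$, and let $X_i'$ be an independent copy. By considering the outcomes in which exactly one of the two copies makes a move, we obtain
$$\sum_i\mathbb E\,\psi(X_i-X_i')\ge2(1-\eta)V_k\ge r .$$
The last inequality uses (EC.3) and $\eta\le1/2$. By (EC.1), $\mathbb P(|S_k|<1)\le2C_0/\sqrt r\le\epsilon/4$. This proves (EC.5).

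Let $Y\in[0,1]$ be the total weight of the types that succeed. By (EC.5) and $\bar H\ge-\epsilon$, we have $\mathbb EY\ge1/2-3\epsilon/4$.

Let $Z$ be the number of applied moves $e$ that have $|z_{e,k}|>1$ for some $k$. Each such move has $\sum_k\psi(z_{e,k})\ge1$, so $\mathbb EZ\le\sum_kV_k\le Kr=\epsilon W$. By Markov's inequality, $\mathbb P(Z>4W)\le\epsilon/4$. Consequently,
$$\mathbb E\big[Y\,\mathbb I\{Z\le4W\}\big]\ge\frac12-\epsilon>0 .$$
Some outcome $\bar{\mathbf a}$ of $\tilde{\mathbf a}$ therefore has both $Z\le4W$ and $Y\ge1/2-\epsilon$. These are properties (iii) and (iv). $\square$

### EC.1.7. Proof of Lemma 2

**Step 1: A decomposition.** Let $g_k(y)=Ww_k\varphi_k(\mu_ky/m_k)$. By Lemma 1(i) and $1\le\mu_k/m_k<2$, this function is odd and nondecreasing, and
$$|g_k|\le2Ww_k,\qquad 0\le g_k'(0)\le4hW,\qquad |g_k'''|\le16hWw_k .$$
Since $g_k$ is odd, $g_k(0)=g_k''(0)=0$. Define $\chi_k(0)=0$ and
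$$\chi_k(y)=\frac{g_k(y)-g_k'(0)\min\{y,1\}}{\psi(y)}\qquad\text{for }y>0 .$$
Then, for every real $y$,
$$g_k(y)=g_k'(0)\operatorname{clip}(y)+\operatorname{sgn}(y)\,\psi(y)\,\chi_k(|y|).\tag{EC.6}$$

On $[0,1]$, Taylor's formula gives $\chi_k(y)=\int_0^1(1-s)g_k''(sy)\,ds$. Hence $|\chi_k'|\le16hWw_k/6\le3hWw_k$ on this interval. On $[1,\infty)$ we have $\chi_k=g_k-g_k'(0)$, which is nondecreasing and varies by at most $2Ww_k$. The total variation of $\chi_k$ on $[0,\infty)$ is thus at most $5hWw_k$.

**Step 2: Discretization.** Choose a multiple $\alpha_k$ of $1/(4K)$ in $[0,4hW]$ that is within $1/(4K)$ of $g_k'(0)$.

We next approximate $t\mapsto\chi_k(t/\mu_k)$ on $\mathcal T_k$ by a step function. Start with a running value of zero, and visit the points $t\in\mathcal T_k$ in increasing order. While the running value differs from $\chi_k(t/\mu_k)$ by more than $1/4$, move it by $1/4$ toward that number. For each such step, record the triple $(s,k,t)$, where $s\in\{-1,1\}$ is the direction of the step.

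The distance between the running value and $\chi_k$ starts at zero. Each recorded step reduces it by exactly $1/4$. Passing to the next point increases it by at most the variation of $\chi_k$ in between. Hence at most $20hWw_k$ triples are recorded for type $k$, and at most $20hW$ are recorded in total.

Use these triples as the $(s_j,k_j,t_j)$ in (3). This defines a score $\Gamma$. By construction,
$$\Big|\chi_k(t/\mu_k)-\frac14\sum_{j:\,k_j=k}s_j\,\mathbb I\{t\ge t_j\}\Big|\le\frac14\qquad\text{for all }t\in\mathcal T_k.\tag{EC.7}$$

**Step 3: Stability.** Let $i\notin J_0$, and suppose that $\mathbf d=\boldsymbol\beta_i(c)-\boldsymbol\beta_i(a_i^*)$ is long. Every nonzero $|d_k|$ belongs to $\mathcal T_k$. By (EC.6) and (EC.7),
$$\Gamma(\mathbf d)\le\sum_kg_k(d_k/\mu_k)+K\cdot\frac1{4K}+\frac14\sum_k\psi(d_k/\mu_k).$$
The first sum equals $W\sum_kw_k\varphi_k(d_k/m_k)$. By Lemma 1(ii) and $\mu_k\ge m_k$, it is at most $\frac14-\sum_k\psi(d_k/\mu_k)$. Since $\mathbf d$ is long, $\sum_k\psi(d_k/\mu_k)\ge1$. Therefore
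$$\Gamma(\mathbf d)\le\frac12-\frac34\sum_k\psi(d_k/\mu_k)\le-\frac14 ,$$
and $a_i^*$ is stable. $\square$

### EC.1.8. Proof of Corollary 1

Use the $1/2$-covering list of Theorem 5.

For (a), there is nothing to prove if the optimum is zero. Otherwise let $\mathbf a^*$ be optimal, take $w_k$ proportional to $f_k(u_k(\mathbf a^*))$, and argue as in the first paragraph of Section EC.1.1.

For (b), write the inequalities as $u_k(\mathbf a)\ge0$, let $\mathbf a^*$ be a common solution, and take $\mathbf w$ uniform. Some listed point satisfies at least $K/2$ of the inequalities, and hence at least $\lceil K/2\rceil$ of them.

For the hardness claim, we duplicate two objectives as in Bazgan et al. (2023). With $s$ as in Section EC.1.2, take $\lceil K/2\rceil$ copies of $s(\mathbf a)\ge0$ and $\lfloor K/2\rfloor$ copies of $s(\mathbf a)\le0$. A partition satisfies all of these inequalities, and any point that satisfies more than $\lceil K/2\rceil$ of them is a partition. $\square$

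### EC.1.9. Proof of Proposition 1

Fix $\gamma\in(0,1]$ and an integer $T$ with $e^{-T}<\gamma/2$. With $s$ as in Section EC.1.2, impose the budget constraint $\sum_iz_ia_i\le\frac12\sum_iz_i$, which says that $s(\mathbf a)\le0$. Give the single type the utility $T\,s(\mathbf a)$.

A partition is feasible and has share $1/2$. Every other feasible product has share at most $e^{-T}<\gamma/2$. An algorithm with factor $\gamma$ must therefore return a partition whenever one exists. $\square$
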